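# When Is Stable Exploration Possible? An Exact Threshold for Infinite-State MDPs with Finitely Many Unknown Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular Q-learning on an infinite state space needs an exploration strategy that keeps bringing the state back. We ask when such a strategy exists for an agent with no resets, no Lyapunov function and no list of candidate policies. We consider MDPs in $\mathbb Z^d$ with bounded jumps, whose transitions are known up to $K$ jump laws. *(i)* Suppose that a controller who knows the model can empty the system from any state of size at most $n$ in time $O(n^p)$, except with probability $\exp(-n^s)$. We prove that this guarantees stable exploration in every such family if and only if $s>p-p^{1-K}$. On and below this curve, there are families of stabilizable MDPs in which every learning algorithm escapes to infinity with probability close to one, on average over the parameter. *(ii)* For linear draining times, it is enough that the failure probability tends to zero. One strategy then stabilizes all homogeneous models, and makes Q-learning converge when the model is irreducible and the rewards grow polynomially. A linear mean draining time is not enough, even with one unknown Bernoulli parameter.

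## 1 Introduction

An agent that learns to control a queueing system pays for each mistake with a larger backlog, and has to continue learning from there. Ayesta, Foss, Jonckheere and Puricelli [3] showed that this can make Q-learning transient. The paper [2], which is our starting point, proves that Q-learning on a countable state space converges if exploration is stable. It then proposes to obtain stability by testing policies from a given set $\Lambda$, each for a time proportional to the size of the current state. The set must contain a member of a class $\Theta(c)$ of policies that empty the system in linear time, with exponential tails. That paper asks how $\Lambda$ can be constructed and whether $\Theta(c)$ can be relaxed.

Behind both questions is a more basic one. If a system can be stabilized by someone who knows it, can it be stabilized by someone who has to learn it? With finitely many unknown parameters one might expect so, since the parameters can be estimated while the state drifts away. We show that this is false, and determine how well the informed controller must perform for it to become true.

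General guarantees in infinite state spaces usually rest on additional stability information. The algorithms of [11; 13] use a known stabilizing policy outside a finite set, and [10] uses a finite pool containing a stabilizing controller. In [1], the optimal policy of each parameter is assumed to be geometrically ergodic under every other parameter. The method of [15] uses a generative model and a Lyapunov assumption. For particular scheduling models, estimation can be combined with MaxWeight [18]. The closest results in spirit come from adaptive control. Guo [6] found the critical growth exponent $4$ for scalar nonlinear systems with an unknown coefficient; see also [17; 12]. There the obstruction is superlinear growth in a single step, whereas our jumps are bounded.

We make two contributions.

*(i)* Theorem 3.1 gives the exact worst-case threshold $s>p-p^{1-K}$, including the critical curve. Its negative half applies to all algorithms, whatever their memory or computing power.

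*(ii)* Theorem 3.2 shows that draining on the fluid scale is sufficient, with no rate of convergence and no set $\Lambda$. Proposition 3.1 shows that a linear mean hitting time is not sufficient, and that no fixed countable set of stationary policies covers the models of Theorem 3.2.

The threshold has a short explanation. An attempt to drain from scale $n$ can be arranged so that, if it fails, the sample size of one unknown law is multiplied by about $n^s$. The failure may also move the state to scale $n^p$. If the $K$ laws are responsible for failures in turn, then between two turns of the same law the horizon grows from $n^{p^{1-K}}$ to $n^p$. Estimation catches up when $n^s$ exceeds the ratio of these horizons.

Unlike [2], we restrict the unknown part of the kernel to finitely many laws. Our strategies estimate these laws and solve planning problems, and we make no claim of computational efficiency.

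Section 2 describes the model and Section 3 states the results. Section 4 presents the algorithm and Section 5 the counterexamples. Proofs are in the appendices.

## 2 Model description

### 2.1 MDPs with finitely many unknown laws

Fix $d\ge1$ and a finite action set $\mathcal A$. The state space is a set $\mathcal X\subseteq\mathbb Z^d$ containing the ground state $0$. We write $|\cdot|$ for the $\ell^1$ norm, and assume that jumps are bounded. An MDP is *irreducible* if it is so under uniformly random actions. A *strategy* may randomize and use the whole history. A *policy* uses only the current state.

**Definition 2.1.** A *template* consists of an integer $\alpha\ge1$, a number $\eta>0$, sets $V_1,\dots,V_K\subseteq\{v\in\mathbb Z^d:|v|\le\alpha\}$, and a rule assigning to each $(x,a)\in\mathbb Z^d\times\mathcal A$ either a known law on $\{|v|\le\alpha\}$ or a label $k\in\{1,\dots,K\}$.

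A *parameter* is a vector $\theta=(\theta_1,\dots,\theta_K)$, where $\theta_k$ is a probability on $V_k$ with all masses at least $\eta$. An MDP *fits* the template with parameter $\theta$ if, at each $(x,a)\in\mathcal X\times\mathcal A$, the jump $X_{t+1}-X_t$ has the prescribed known law, or the law $\theta_k$ when the label is $k$.

An MDP with $\mathcal X\subseteq\mathbb N^d$ is *homogeneous* if, for some $L$, its jump law depends only on $a$ and $(\min\{x_i,L\})_{i\le d}$. This covers the load balancing and server allocation models of [2], and uniformized Markovian multiclass networks with preemptive service. There are countably many choices of $L$, of the supports and of a rational $\eta$. Hence one countable set of templates covers all homogeneous MDPs.

### 2.2 Draining and stability

Let $\tau=\inf\{t\ge0:X_t=0\}$ and $\tau^+=\inf\{t\ge1:X_t=0\}$. A policy $\pi$ is *stable* if $\mathbb E^\pi_x\tau^+<\infty$ for all $x$. We say that a strategy $\sigma$ *stabilizes* an MDP if, for every $q\ge1$, the moment $\mathbb E_x^\sigma\tau^q$ is bounded by a polynomial in $|x|$.

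The performance of an informed controller is measured by
$$\Phi(n,H)=\max_{x\in\mathcal X,\,|x|\le n}\ \min_\sigma\ \mathbb P_x^\sigma(\tau>H).$$

**Definition 2.2.** Let $p\ge1$ and $s\ge0$. An MDP is *$(p,s)$-drainable* if, for some $C$,
$$\Phi(n,Cn^p)\le\exp(-n^s)\qquad\text{for all large real }n.$$
It is *fluid-drainable* if $\Phi(n,cn)\to0$ for some $c$.

The class $\Theta(c)$ of [2] is defined by $\mathbb P^\pi_x(\tau>(c+\delta)|x|)\le e^{-u\delta|x|}$ for all $\delta>0$ and all $x$, with a constant $u>0$. Taking $\delta=n/(u|x|)$ shows that an MDP with such a policy is $(1,1)$-drainable. The fluid stability condition of Dai [4] implies fluid-drainability in an irreducible MDP; see Appendix F.

## 3 Guarantees and limits for stable exploration

**Theorem 3.1.** *Let $K\ge1$, $p\ge1$ and $s\ge0$.*

*(i) Suppose $s>p-p^{1-K}$. For every template with $K$ labels there is a strategy, depending only on the template, $p$ and $s$, that stabilizes every $(p,s)$-drainable MDP fitting it.*

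*(ii) Suppose $s\le p-p^{1-K}$, and let $\varepsilon>0$. There is a template with $K$ unknown two-point laws, and irreducible MDPs $M_\theta$, $\theta\in[1/3,2/3]^K$, that fit it and share a state space, with the following properties. Every $M_\theta$ is $(p,s)$-drainable and has a stable policy. Nevertheless, every strategy $\sigma$ satisfies*
$$3^K\int_{[1/3,2/3]^K}\mathbb P^\sigma_{\theta,0}\big(\tau^+=\infty\text{ and }|X_t|\to\infty\big)\,d\theta\ \ge\ 1-\varepsilon. \tag{1}$$
*The MDPs can be taken homogeneous if $p$ is rational or if $s<p-p^{1-K}$.*

For $K=1$ the condition reads $s>p-1$. Thus any polynomial relaxation of the linear draining time can make learning impossible, even with a stretched exponential failure probability. For $p=1$ the condition is $s>0$, whatever $K$ is. In that case neither a rate nor knowledge of the template is needed.

**Theorem 3.2.** *For every countable set of templates there is a strategy $\sigma^\star$ with the following property. In every fluid-drainable MDP that fits one of the templates, and for all $q\ge1$ and $\varepsilon>0$, there is $C$ such that*
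$$\mathbb E^{\sigma^\star}_x\tau^q\le C(1+|x|)^{q+\varepsilon}\qquad\text{for all }x.$$
*In particular, one strategy, depending only on $d$ and $\mathcal A$, stabilizes all fluid-drainable homogeneous MDPs.*

Since $\tau\ge|x|/\alpha$, the exponent is optimal up to $\varepsilon$.

**Proposition 3.1.** *Each of the following holds for some family $(M_\theta)_{\theta\in[1/3,2/3]}$ of irreducible homogeneous MDPs with one unknown two-point law.*

*(i) For prescribed $q\ge1$ and $\varepsilon>0$, every $M_\theta$ has a policy with $\mathbb E_x\tau^q\le C|x|^q$ for all $x$, and yet (1) holds for every strategy.*

*(ii) Every $M_\theta$ is fluid-drainable, and yet, for any countable set $\Lambda$ of policies and almost every $\theta$, no member of $\Lambda$ is stable in $M_\theta$.*

To train Q-learning with a stabilizing strategy $\sigma$, first run $\sigma$ until $0$ is hit. Then repeat the following cycle: take a geometrically distributed number of uniformly random actions, at least one, and run a fresh copy of $\sigma$ until $0$ is hit. At time $t$, the entry $\widehat Q_t(X_t,A_t)$ is moved towards $R(X_t,A_t,X_{t+1})+\gamma\max_a\widehat Q_t(X_{t+1},a)$ with step size $1/(t+1)$.

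**Corollary 3.1.** *Take an irreducible MDP and a strategy as in Theorem 3.1(i) or Theorem 3.2. Let $0\le\gamma<1$, and let $|R(x,a,y)|$ and $|\widehat Q_0(x,a)|$ be bounded by a polynomial in $|x|$. Under this exploration, almost surely, every state–action pair has a positive limiting frequency and $\widehat Q_t$ converges pointwise to the optimal Q-function $Q^*$.*

## 4 Online stable exploration

### 4.1 Estimates and budgets

Fix a template. Let $N_k$ be the number of jumps observed so far under label $k$. The *level* of that label is $i_k=\lfloor\log_2(N_k+1)\rfloor$. For $i\ge1$, let $\hat\theta_{k,i}$ be the empirical law of its observations numbered $2^{i-1},\dots,2^i-1$. Let $\hat\theta_{k,0}$ be uniform on $V_k$. We write $\|\cdot\|$ for the Euclidean norm.

The algorithm plans in a model that is drainable and close to the estimates. Optimism, and epochs that end when a count has grown, are borrowed from [8], and the alternative between succeeding and learning goes back to [9]. Confidence radii valid at all times would cost a factor growing with $n$, which Theorem 3.2 cannot afford. We use integer *budgets* $B_{k,i}$ instead, and raise them only when the data force us to.

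### 4.2 Algorithm and main estimate

> **Algorithm 1: Draining with adaptive budgets**
>
> **Input:** a template and a schedule $(H_j,\delta_j,r_j)_{j\le J}$, with $0<\delta_j<1$, integers $H_j\ge1$, and integers $1\le r_1\le\dots\le r_J$.
>
> Start with no observations and all budgets zero. Stop if the state is $0$ or a jump contradicts the template. For epochs $j=1,\dots,J$:
>
> **Step 1.** Call a parameter $\theta'$ *admissible* if, in the model $\theta'$ and from the current state, some strategy has $\mathbb P(\tau>H_j)\le\delta_j$. If there is none, stop.
>
> **Step 2.** While no admissible $\theta'$ satisfies
> $$2^{i_k}\|\theta'_k-\hat\theta_{k,i_k}\|^2\le B_{k,i_k}\quad\text{for all }k, \tag{2}$$
> add $1$ to each of $B_{1,i_1},\dots,B_{K,i_K}$. Then select an admissible solution of (2) by a fixed rule.
>
> **Step 3.** Follow a deterministic strategy minimizing $\mathbb P(\tau>H_j)$ in the selected model. End the epoch as soon as some level has risen by $r_j$; the epoch is then *informative*. Otherwise end it after $H_j$ steps; if $0$ was not hit, the epoch *times out*.

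**Proposition 4.1.** *Suppose that the MDP fits the template, that $|X_0|\le n_1$, and that*
$$n_{j+1}\ge n_j+\alpha H_j,\qquad\Phi(n_j,H_j)\le\delta_j\qquad(j\le J).$$
*Let $I\ge\log_2(1+\sum_jH_j)$ be an integer. Then Algorithm 1 either hits $0$ or completes all $J$ epochs. There are a constant $C_0$, depending only on the template, and a random variable $\Sigma$ such that, for all $S>0$, $j\le J$ and $U\subseteq\{1,\dots,j\}$,*
$$\mathbb P(\Sigma>S)\le\exp\big(C_0(I+1)-S/C_0\big), \tag{3}$$
$$\mathbb P(\Sigma\le S,\ \text{all epochs in }U\text{ time out})\le\exp(C_02^{r_j}S)\prod_{u\in U}\delta_u^{1/2}. \tag{4}$$

Both positive theorems follow by choosing schedules in which there is not enough time for all the epochs, or for most of them, to be informative.

## 5 Examples in which learning is impossible

As in Gamarnik [5], we encode a register program as a walk in $\mathbb N^d$. The state lists the registers, followed by indicator coordinates for the current instruction. The initial instruction has no indicator, so the initial configuration is $0$.

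An instruction increments a register, decrements it or branches if it is empty, branches on the action $a\in\{0,1\}$, or branches on a toss of one of $K$ coins. Each coin has a single toss instruction, and $\theta_k$ now denotes its probability of heads. All other steps are known. The jump law depends only on the action and on which coordinates vanish. We let $\mathcal X$ be the set of states reachable from $0$.

Our program has constants $p\ge1$ and $\rho\in[0,1)$, and integers $h_0\ge4$, $G\ge1$ and $b_0\ge\ell_0\ge1$. Steps 1–3 form a *round*.

0. Set $b=b_0$, $\ell_1=\dots=\ell_K=\ell_0$ and $k=1$. Put $2^b$ jobs in a backlog register.
1. Set $b'=b$. Double the backlog, adding $1$ to $b$ each time, until $b\ge pb'+G$. Continue doubling for as long as the agent asks.
2. The agent enters the $b$ binary digits of a guess $\vartheta\in[0,1)$. Set $h=h_0+\lceil\rho b\rceil$ and $i_0=\min\{b,\ell_k+h\}$.
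3. For $i=i_0,\dots,b$, toss coin $k$ a further $2^i$ times. The test at level $i$ is passed if the number of heads in this batch differs from $\lfloor2^i\vartheta\rfloor$ by at most
$$w_i=2^{\lceil(i+h)/2+(i-i_0)/4\rceil}.$$
At the first failed test, set $\ell_k=i$, advance $k$ cyclically, clear the scratch registers and go to Step 1.
4. If all tests are passed, empty all registers and return to the initial instruction.

For rational $p$ and $\rho$, the instructions above suffice and the MDP is homogeneous. Otherwise we also allow branching on comparisons with $pb'$ and $\rho b$. These are known steps, so the template still has $K$ labels.

An informed agent passes all tests with high probability. An uninformed agent is refuted after gathering only a limited amount of new data, and the next round then requires a more accurate guess.

## 6 Conclusion

With finitely many unknown laws, stable exploration is a race between the growth of the state and the growth of the samples, and Theorem 3.1 determines its worst-case outcome. In this setting the exponential tails in $\Theta(c)$ can be dropped, and so can the set $\Lambda$. The requirement that draining succeeds with probability tending to one cannot be replaced by a moment bound of fixed order.

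Our counterexamples are programmed walks, and we do not know whether they can be made uniformly elliptic. We also leave open unbounded jumps, efficient planning, and the removal of $\varepsilon$ from Theorem 3.2.

## A Proof of Proposition 4.1

Epoch $j$ starts from a state of norm at most $n_j$. Hence the true parameter $\theta$ is always admissible, and the algorithm stops early only by hitting $0$. No level exceeds $I$.

Construct the process from independent i.i.d. sequences, one for each label, which are read in order when that label is used. Put
$$Z_{k,i}=2^i\|\hat\theta_{k,i}-\theta_k\|^2,\qquad\Sigma=\sum_{k=1}^K\sum_{i=0}^I\lceil Z_{k,i}\rceil.$$
The variables $Z_{k,i}$ use disjoint blocks of observations, so they are independent.

Let $\omega=\max\{2,|V_1|,\dots,|V_K|\}$. Hoeffding's inequality [7] bounds the probability that a frequency in $m$ trials deviates from its mean by more than $y$ by $2e^{-2my^2}$. Applied to each coordinate, it gives $\mathbb P(Z_{k,i}>z)\le2\omega e^{-z/\omega}$. This also holds for $i=0$, because $Z_{k,0}\le2$. Integrating the tail,
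$$\mathbb Ee^{\lceil Z_{k,i}\rceil/(2\omega)}\le e^{1/(2\omega)}(1+2\omega)\le e^{3\omega}.$$
Markov's inequality gives (3) whenever $C_0\ge3\omega K$.

**Claim A.1.** *Let $E_j$ be the sum of $\|\theta_k-\theta'_k\|^2$ over the labelled steps of the first $j$ epochs, where $k$ is the label of the step and $\theta'$ is the parameter in use. Then $E_j\le2^{r_j+1}(K+1)\Sigma$.*

*Proof.* At each iteration of the loop in Step 2, the true parameter violates (2). So some current pair $(k,i_k)$ has $B_{k,i_k}<Z_{k,i_k}$, and we charge the iteration to that pair. Its budget is then raised, so a pair $(k,i)$ is charged at most $\lceil Z_{k,i}\rceil$ times. There are thus at most $\Sigma$ iterations, and the final budgets satisfy $\sum_{k,i}B_{k,i}\le K\Sigma$.

Among the first $j$ epochs, consider those that start with label $k$ at level $i$. Each ends with $N_k<2^{i+r_j}$, so together they use label $k$ fewer than $2^{i+r_j}$ times. By (2), each use contributes at most $2^{1-i}(Z_{k,i}+B_{k,i})$ to $E_j$. Summing over $(k,i)$ proves the claim. □

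Let $\mathbb Q$ be the law of the first $j$ epochs when each labelled jump is drawn from the parameter currently in use. Let $F$ be the event that all epochs in $U$ time out. Under $\mathbb Q$, epoch $u$ times out with conditional probability at most $\delta_u$, by admissibility. Therefore $\mathbb Q(F)\le\prod_{u\in U}\delta_u$.

All parameters have the same supports, so the likelihood ratio $L_t$ of $\mathbb P$ to $\mathbb Q$ is well defined. At a step with label $k$, put
$$\chi_t=\sum_{v\in V_k}\frac{(\theta_k(v)-\theta_k'(v))^2}{\theta'_k(v)}\le\frac{\|\theta_k-\theta'_k\|^2}{\eta},$$
and put $\chi_t=0$ at other steps. Then $L_t^2/\prod_{u<t}(1+\chi_u)$ is a $\mathbb Q$-martingale of mean one. Stop it at the bounded time when the first $j$ epochs are over, and let $L$ be the likelihood ratio at that time. For every $D$ we get $\mathbb E_{\mathbb Q}[L^2;E_j\le D]\le e^{D/\eta}$. By Cauchy–Schwarz,
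$$\mathbb P(F,\ E_j\le D)\le e^{D/(2\eta)}\,\mathbb Q(F)^{1/2}.$$
Take $D=2^{r_j+1}(K+1)S$ and apply Claim A.1. This gives (4) whenever $C_0\ge(K+1)/\eta$. □

## B Proof of Theorem 3.1(i)

By continuity, we can choose $p<p_1<\bar p$ and $s'$ with
$$\bar p\,(1-\bar p^{-K})<s'<\min\{s,\bar p\}.$$
Then $\lambda:=(1-s'/\bar p)^{-1}>\bar p^K$. Fix a multiple $J$ of $K$ so large that $s'\lambda^{J/K-1}>\bar p^J$. The *run at scale $n$* is Algorithm 1 with
$$n_j=n^{\bar p^{\,j-1}},\qquad H_j=\lceil n_j^{p_1}\rceil,\qquad\delta_j=e^{-n_j^s},\qquad r_j=\lceil s'\log_2n_j\rceil.$$
Let $n$ be large and $|X_0|\le n$. Then Proposition 4.1 applies with $I=\lceil\bar p^J\log_2n\rceil$, and $1+H_1+\dots+H_j\le n_{j+1}$ for every $j$.

**Claim B.1.** *The $J$ epochs cannot all be informative.*

*Proof.* Suppose that epoch $j$ raises a level from $i$ to $i'=i+r_j$. The elapsed time gives
$$i'\le\log_2n_{j+1}\le\bar p\,r_j/s'.$$
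Hence $i\le(1-s'/\bar p)i'$, that is, $i'\ge\lambda i$.

If all epochs were informative, one label would be responsible for at least $J/K$ of them. After the first of these its level is at least $s'\log_2n$. Its final level would thus be at least $s'\lambda^{J/K-1}\log_2n>\log_2n_{J+1}$, which is impossible. □

So a run that misses $0$ contains a timeout. Apply (3) and (4) with $S=n^{(s-s')/2}$ and $U=\{j\}$. For large $n$, the probability of missing $0$ is at most
$$e^{C_0(I+1)-S/C_0}+\sum_{j=1}^J\exp\big(2C_0n_j^{s'}S-n_j^s/2\big)\le\exp(-n^\kappa),\qquad\kappa=(s-s')/3.$$

The strategy performs successive runs at scales $m_1=\max\{2,|X_0|\}$ and $m_{u+1}=m_u+\alpha\sum_jH_j$, where the $H_j$ are those of run $u$. A run that misses $0$ is padded with a fixed action to length $\sum_jH_j$.

At the start of run $u$, both the norm of the state and the elapsed time are at most $m_u$. The $m_u$ are strictly increasing integers with $m_{u+1}\le Cm_u^{\bar p^J}$. Therefore $\tau<\infty$ almost surely, and
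$$\mathbb E_x\tau^q\le m_2^q+\sum_{u\ge1}m_{u+2}^q\,\mathbb P(\text{run }u\text{ misses }0)\le m_2^q+C'\sum_{n\ge2}n^{q\bar p^{2J}}e^{-n^\kappa}.$$
The series converges, and $m_2$ is polynomially bounded in $|x|$. □

## C Proof of Theorem 3.2

**Claim C.1.** *Fix a template and integers $c,l\ge1$. For each integer $n\ge2$ there is a schedule of total length at most $n^{1+2^{-l}}$ such that the following holds. If an MDP fits the template and $\Phi(m,cm)\to0$ as $m\to\infty$, then for all large $n$ and all $|X_0|\le n$, Algorithm 1 misses $0$ with probability at most $n^{-l}$.*

*Proof.* Put
$$g=1+\alpha c,\quad J=\lfloor2^{-l}\log_gn\rfloor,\quad n_j=g^{j-1}n,\quad H_j=cn_j,\quad I=\lceil2\log_2n\rceil.$$
Then $1+\sum_jH_j\le g^Jn\le n^{1+2^{-l}}$. Choose an integer $\kappa$, depending only on $g$ and $l$, such that $I+1\le\kappa J$ for large $n$. Take $r_j=r=2K\kappa$ and $\delta_j=\delta$, where the constant $\delta$ is fixed below. For any such constant, Proposition 4.1 applies once $n$ is large.

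The levels sum to at most $KI$, so at most $KI/r\le J/2$ epochs are informative. Missing $0$ therefore requires at least $J/2$ timeouts. Use (3) and (4) with $S=MJ$, and sum over the at most $2^J$ possible sets of timeouts. The probability of missing $0$ is at most
$$e^{(C_0\kappa-M/C_0)J}+\big(2e^{C_02^rM}\delta^{1/4}\big)^J.$$
Choose $M$, and then $\delta$, so that each term is at most $2^{-l\kappa J}\le n^{-l}/2$. These choices depend only on the template, $c$ and $l$. □

We now search through the hypotheses, an idea familiar from universal adaptive control [14]. List the pairs (template, positive integer) as $(\mathcal T_l,c_l)_{l\ge1}$, with each pair appearing infinitely often. Define the *scale* at time $t$ by
$$\nu_t=16+t+\max_{u\le t}|X_u|.$$

The strategy $\sigma^\star$ performs *passes* until $0$ is hit. A pass starting at scale $n$ consists of the attempts $l=L,L-1,\dots,1$, in this order, where $L=\lfloor\ln\ln n\rfloor$. Attempt $l$, if it starts at scale $m$, runs the schedule of Claim C.1 for $(\mathcal T_l,c_l,l,m)$. It is padded to exactly $\lceil m^{1+2^{-l}}\rceil$ steps.

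Let $\alpha$ bound the true jumps, and put $a=3+2\alpha$. Attempt $l$ raises the scale from $m$ to at most $am^{1+2^{-l}}$, whether or not its hypothesis is correct. So a pass starting at scale $n$ completes attempt $l$ at a scale of at most
$$(a^Ln)^{\exp(2^{1-l})}. \tag{5}$$
Here $a^L=n^{o(1)}$. In particular, the whole pass ends at a scale of at most $n^3$ when $n$ is large.

Call $l$ *correct* if the MDP fits $\mathcal T_l$ and $\Phi(m,c_lm)\to0$. There are infinitely many correct indices. Fix one. For large $n$, a pass starting at scale $n$ hits $0$ by the end of attempt $l$ with conditional probability at least $1-n^{-l}$.

Apply this to the first pass, with $l$ large, and use (5). For all $\varepsilon',A>0$ we obtain
$$\mathbb P_x(\tau>|x|^{1+\varepsilon'})\le|x|^{-A}\qquad\text{for large }|x|. \tag{6}$$

Next let $t\ge\nu_0^{10}$ be large. The first pass starting at a scale of at least $t^{1/10}$ starts at a scale of at most $t^{3/10}$, and so ends before time $t$. Hence, for each correct $l$,
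$$\mathbb P_x(\tau>t)\le t^{-l/10}\qquad\text{for }t\ge\max\{t_l,\nu_0^{10}\},$$
with $t_l$ independent of $x$. Taking $l>20q$ gives $\mathbb E_x\tau^{2q}\le C\nu_0^{20q}$. By (6) and Cauchy–Schwarz, for large $|x|$,
$$\mathbb E_x\tau^q\le|x|^{q(1+\varepsilon')}+C\nu_0^{10q}|x|^{-A/2}.$$
Take $\varepsilon'=\varepsilon/q$ and $A=20q$. The finitely many remaining states are absorbed in the constant. □

## D Proofs of Theorem 3.1(ii) and Proposition 3.1

Let $M_\theta$ be the MDP of Section 5. Constants $C\ge1$ may depend on the program, but not on $\theta$.

**Claim D.1.** *A round whose final exponent is $b$ lasts at most $C2^b$ steps. During Steps 1–3, the state satisfies $|x|\ge2^b/C$ for the current $b$. From a state $x\ne0$ in Step 0 or Step 4, that step is completed in time at most $C|x|$.*

*Proof.* Copying, comparing, doubling, halving and clearing take time linear in the contents of the registers. In particular, loading $2^i$ takes time $O(2^i)$. The backlog keeps its order of magnitude throughout a round, if we count the auxiliary register used for doubling. This gives the last two assertions, and the cost of Step 1.

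The agent enters the digits of $\vartheta$ starting with the least significant, and each is stored by $D\leftarrow2D+\text{digit}$. Successive halvings of $D$ return them starting with the most significant. So $\lfloor2^i\vartheta\rfloor$ is obtained from $\lfloor2^{i-1}\vartheta\rfloor$ in time $O(2^{b-i}+2^i)$, for a total of $O(2^b)$.

The test at level $i$ costs $O(2^i+w_i+b)$. If $i_0=\ell_k+h$, then $w_i\le2^{1+3i/4+h/4}$. Otherwise the only test is at level $b$, and $w_b\le2^{1+(b+h)/2}$. Since $h\le b+h_0$, the tests cost $O(2^b)$ in total. □

**Claim D.2.** *Every $M_\theta$ is irreducible and $(p,\rho p)$-drainable. If $\rho>0$, it has a stable policy. If $p=1$, $\rho=0$ and*
$$2^{qG}\exp(-2^{h_0-2})<1, \tag{7}$$
*then it has a policy with $\mathbb E_x\tau^q\le C|x|^q$.*

*Proof.* Suppose that the agent enters the first $b$ digits of $\theta_k$. Failure at level $i=i_0+m$ requires a deviation of more than $w_i-1\ge w_i/2$ from the mean. By Hoeffding's inequality, the round fails with probability at most
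$$\sum_{m\ge0}2\exp(-2^{h-1+m/2})\le\exp(-2^{h-2}), \tag{8}$$
where we used $2^{m/2}\ge1+m/3$ and $h\ge4$. In particular $0$ is reachable from every state, which gives irreducibility.

Let $|x|\le n$ with $n$ large. Step 4 ends at $0$ in time $O(n)$. In the other steps, $b\le\log_2(Cn)$ by Claim D.1. If the agent can no longer ask for doubling, it first completes the initialization or the current round, in time $O(n)$. It then has the backlog doubled up to $b=\lceil p\log_2(Cn)\rceil+G$, and enters the true digits. This takes time $O(n^p)$. By (8), it fails with probability at most $\exp(-n^{\rho p})$.

Now consider the policy that never asks for extra doubling and always enters the true digits. After the current round, successive exponents satisfy $b_{j+1}=\lceil pb_j\rceil+G$. If $\rho>0$, the failure bound (8) is doubly exponentially small in $b_j$, while the next round costs $O(2^{pb_j})$. So the policy is stable.

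If $p=1$ and $\rho=0$, put $\delta=\exp(-2^{h_0-2})$. The current round ends in time $O(|x|)$. The $j$-th later round costs at most $C2^{Gj}|x|$, and takes place with probability at most $\delta^{j-1}$. Minkowski's inequality gives
$$(\mathbb E_x\tau^q)^{1/q}\le C|x|\Big(1+\sum_{j\ge1}2^{Gj}\delta^{(j-1)/q}\Big),$$
and the series converges by (7). □

**Claim D.3.** *Given $K$ and $\varepsilon$, there are integers $\Gamma,\ell_0\ge1$ such that (1) holds for every strategy, every $p\ge1$ and every $h_0\ge4$, provided that*
$$\rho=1-p^{-K},\qquad G=\lceil p^K(h_0+1+\Gamma)\rceil,\qquad b_0=\lceil p^K\ell_0\rceil.$$

*Proof.* We consider only the first excursion from $0$. If it never ends, then the backlog is doubled infinitely often and $|X_t|\to\infty$. So it suffices to bound the probability of return.

*The gap.* Let $b_j$ and $h_j$ be the values of $b$ and $h$ in Step 2 of round $j$, and let $\ell^{(j)}$ be the value of $\ell_k$ for its coin at that time. We have $b_j-h_j\ge p^{-K}b_j-h_0-1$. Also $b_j\ge b_0+G$, and $b_j\ge p^Kb_{j-K}+G$ for $j>K$. Hence
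$$b_j-h_j\ge\ell_0+\Gamma\quad(j\le K),\qquad b_j-h_j\ge b_{j-K}+\Gamma\quad(j>K). \tag{9}$$

Let $m_j$ be the number of tests passed in round $j$ if $\ell^{(j)}+h_j\le b_j$, and let $m_j=0$ otherwise. Define
$$Y_j=b_j-h_j-\ell^{(j)}-m_j.$$
If $Y_j\ge0$, then round $j$ fails at level $b_j-Y_j$, and this becomes $\ell^{(j+K)}$. By (9), $Y_j\ge\Gamma-m_j$ for $j\le K$, and $Y_{j+K}\ge Y_j+\Gamma-m_{j+K}$ whenever $Y_j\ge0$.

A return to $0$ requires some $Y_j<0$. For the first such $j$,
$$m_j+m_{j-K}+m_{j-2K}+\cdots>\Gamma\lceil j/K\rceil, \tag{10}$$
where the sum has $\lceil j/K\rceil$ terms.

*The progress in one round.* Draw $\theta$ uniformly from the whole cube $[0,1]^K$, and let $\bar{\mathbb P}$ be the resulting law. Let $\mathcal G_j$ be the history up to the end of Step 2 of round $j$. Suppose that the coin of this round has been tossed $T$ times so far, with $N$ heads. Given $\mathcal G_j$, its bias has density
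$$f(y)=(T+1)\binom TNy^N(1-y)^{T-N}.$$

Call round $j$ *regular* if it reaches Step 3, all earlier gaps are nonnegative, and either $T=0$ or $N/T\in[1/4,3/4]$. In a regular round, the earlier batches of its coin had distinct levels, all at most $\ell^{(j)}$. So $T<2^{\ell^{(j)}+1}$. For $T>0$, Stirling's bounds give
$$\sup f\le\frac{T+1}{\sqrt{2\pi N(T-N)/T}}\le2\sqrt T.$$
Thus $\sup f\le3\cdot2^{\ell^{(j)}/2}$ in every regular round.

Draw all the batches of the round in advance. Given $\mathcal G_j$, the number of heads at level $i$ takes any given value $z$ with probability
$$\int_0^1\binom{2^i}{z}y^z(1-y)^{2^i-z}f(y)\,dy\le\frac{\sup f}{2^i+1}.$$
The event $m_j>m$ requires passing the test at level $i=\ell^{(j)}+h_j+m$, whose target is $\mathcal G_j$-measurable. In a regular round, therefore,
$$\bar{\mathbb P}(m_j>m\mid\mathcal G_j)\le3w_i\cdot3\cdot2^{\ell^{(j)}/2-i}\le18\cdot2^{-m/4}.$$
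Put $\tilde m_j=m_j$ in regular rounds and $\tilde m_j=0$ otherwise. Then
$$\bar{\mathbb E}\big[2^{\tilde m_j/8}\mid\mathcal G_j\big]\le1+18\sum_{m\ge0}2^{(m+1)/8-m/4}\le2^8.$$
By successive conditioning and Markov's inequality, the inequality (10) for the variables $\tilde m$ has probability at most $2^{(8-\Gamma/8)\lceil j/K\rceil}$.

*Conclusion.* Let $\mathcal B$ be the event that, for some coin and some $T\ge2^{\ell_0}$, the frequency of heads in its first $T$ tosses lies outside $[1/4,3/4]$. Every batch has at least $2^{\ell_0}$ tosses. So, outside $\mathcal B$, all rounds up to and including the first negative gap are regular. For $\theta\in[1/3,2/3]^K$, Hoeffding's inequality bounds the probability of $\mathcal B$. Altogether,
$$\int_{[1/3,2/3]^K}\mathbb P^\sigma_{\theta,0}(\tau^+<\infty)\,d\theta\le K\sum_{u\ge1}2^{(8-\Gamma/8)u}+2K\sum_{T\ge2^{\ell_0}}e^{-T/72}.$$
This is at most $3^{-K}\varepsilon$ for large $\Gamma$ and $\ell_0$. □

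**Proof of Theorem 3.1(ii) and Proposition 3.1(i).** Use the constants of Claim D.3, so that (1) holds. Since $\rho p=p-p^{1-K}\ge s$, Claim D.2 gives $(p,s)$-drainability. For $p>1$ it also gives a stable policy.

For $p=1$ we have $G=h_0+1+\Gamma$, with $\Gamma$ independent of $h_0$. So (7) holds for any prescribed $q$ once $h_0$ is large. This gives a stable policy and, with $K=1$, proves Proposition 3.1(i).

If $p$ is rational, then so is $\rho$, and the MDPs are homogeneous. If $s<p-p^{1-K}$, we may first replace $p$ by a slightly smaller rational number. □

**Proof of Proposition 3.1(ii).** Take $K=p=G=b_0=\ell_0=1$, $h_0=4$ and $\rho=1/2$. By Claim D.2, every $M_\theta$ is $(1,1/2)$-drainable, hence fluid-drainable. The bounds in the proof of Claim D.1 give $w_b\le C2^{7b/8}$.

Fix a policy $\pi$. The state at the start of a round is determined by the current exponent $b'$ and the level $\ell\le b'$. Let $F_{b',\ell,b}(\theta)$ be the probability that a round started there uses the final exponent $b$ and succeeds.

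No coin is tossed in Steps 1 and 2, so the law of $(b,\vartheta)$ does not depend on $\theta$. Success requires passing the test at level $b$. Therefore
$$\int_0^1F_{b',\ell,b}(\theta)\,d\theta\le\frac{2w_b+1}{2^b+1}\le C2^{-b/8}.$$
It follows that $\sum_{\ell\le b'<b}F_{b',\ell,b}(\theta)<\infty$ for almost every $\theta$.

Fix such a $\theta$. Each starting state of a round occurs at most once before $\tau$. So, from a starting state with exponent $b^*$, the probability of hitting $0$ is at most the part of this sum with $b'\ge b^*$, which is less than one for large $b^*$. Such states belong to $\mathcal X$, because a round can fail whenever $w_b<2^b$. Thus $\pi$ is not stable. A union over the countably many $\pi\in\Lambda$ completes the proof. □

## E Proof of Corollary 3.1

The cycles are i.i.d. Their mean length is finite, because the random phase has geometric length and $\mathbb E^\sigma_x\tau$ grows at most polynomially. By irreducibility, each pair $(x,a)$ is visited in a cycle with positive probability. The strong law of large numbers gives a positive limiting frequency. So the step sizes $\lambda_t=\mathbb 1(X_t=x,A_t=a)/(t+1)$ satisfy $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2\le2$.

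Convergence is now Theorem 3.1 of [2]. We include a short form of its argument. Let $\beta$ be the degree of the polynomial bound. Put $W(x)=\max\{|x|,M\}^\beta$, with $M\ge1$ so large that $\gamma'=\gamma(1+\alpha/M)^\beta<1$. Then $\gamma W(y)\le\gamma'W(x)$ whenever $|y-x|\le\alpha$. The Bellman operator is thus a contraction in the $W$-weighted supremum norm, with fixed point $Q^*$.

Choose $B$ with $|\widehat Q_0|\le BW$ and $|R|\le(1-\gamma')BW$. By induction, $|\widehat Q_t|\le BW$ for all $t$. Hence, with $\Delta_t=\widehat Q_t-Q^*$,
$$e^*=\sup_{x,a}\limsup_t\frac{|\Delta_t(x,a)|}{W(x)}<\infty.$$

For a fixed pair, write
$$\Delta_{t+1}(x,a)=(1-\lambda_t)\Delta_t(x,a)+\lambda_t(\xi_t+\zeta_t).$$
At visits to the pair, $\xi_t=R(x,a,X_{t+1})+\gamma\max_{a'}Q^*(X_{t+1},a')-Q^*(x,a)$ is a bounded martingale difference, and $|\zeta_t|\le\gamma\max_{|y-x|\le\alpha,\,a'}|\Delta_t(y,a')|$.

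Under the above conditions on $\lambda_t$, the recursion driven by $\xi_t$ alone tends to zero almost surely [16, Lemma 1]. The maximum bounding $\zeta_t$ is over a finite set, so $\limsup_t|\Delta_t(x,a)|\le\gamma'e^*W(x)$. Thus $e^*\le\gamma'e^*$, and $e^*=0$. □

## F A fluid limit criterion

Suppose that the MDP is irreducible and that, for some integer $c$,
$$\phi(x):=\min_\sigma\mathbb E^\sigma_x|X_{c|x|}|=o(|x|).$$
This is the controlled form of the condition in [4]. We show that it implies fluid-drainability.

Choose $M$ such that $\phi(x)\le|x|/2$ for $|x|>M$. Concatenating the corresponding strategies reaches $\{|y|\le M\}$ in mean time at most $c|x|\sum_{j\ge0}2^{-j}=2c|x|$. From this finite set, uniformly random actions hit $0$ within a fixed time, with probability bounded below. Alternating the two procedures gives a strategy with $\mathbb E_x\tau\le C(1+|x|)$.

From a state with $|x|\le n$, use a strategy attaining $\phi(x)$ for $c|x|$ steps, and then the strategy just constructed. Markov's inequality gives
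$$\Phi(n,(c+1)n)\le\frac Cn\Big(1+\max_{|x|\le n}\phi(x)\Big)\longrightarrow0.\qquad\square$$
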